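# A Short Convergence Proof for the Accelerated Newton Method for Equations with Semismooth Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x^*$ be a singular solution of $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$. Suppose that $F'$ is strongly semismooth at $x^*$ and that $F$ is 2-regular along some null vector of $F'(x^*)$. Oberlin and Wright proved that Newton's method then converges with rate $1/2$ from a starlike domain. They also proved that overrelaxing alternate steps by a factor $\alpha\in[1,2)$ gives the two-step rate $\frac12(1-\frac\alpha2)$ from a starlike subdomain. We prove both theorems by one short argument, with the same excluded directions. Each error is divided by its predicted size, and the rescaled errors are shown to follow a path of finite length. Under the same assumptions, a prescribed sequence of factors increasing to 2 gives two-step superlinear convergence from a starlike subdomain.

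**Keywords** Nonlinear Equations · Singular Solutions · Semismooth Functions · Newton's Method · Overrelaxation

**Mathematics Subject Classification** 65H10

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a root $x^*$ at which $F'(x^*)$ is singular. We study the iteration

$$
x_{k+1}=x_k-\alpha_kF'(x_k)^{-1}F(x_k),\qquad \alpha_k=1\ \ (k\text{ even}),\qquad \alpha_k\in[1,2)\ \ (k\text{ odd}). \tag{1}
$$

Oberlin and Wright [10] analyzed (1) with a constant factor $\alpha$ on the odd steps. They assumed only strong semismoothness of $F'$ at $x^*$ and 2-regularity along one null vector of $F'(x^*)$. This level of smoothness suits equation reformulations of complementarity problems, which need not be twice differentiable at degenerate solutions. Their Theorem 1 treats Newton's method ($\alpha=1$), and their Theorem 2 treats every $\alpha\in[1,2)$.

We give a single proof of both theorems. Near a 2-regular null direction, step $k$ should multiply the error by about $1-\alpha_k/2$. We divide these factors out in advance, and show that the rescaled error converges to a nonzero vector. Convergence of the iterates and the exact rates follow at once. The proof consists of one expansion of the Newton step and one induction, whose only hypothesis is that the rescaled errors have so far stayed in a fixed compact set.

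Section 2 contains the definitions, and Section 3 reviews earlier work. The theorems of Oberlin and Wright are proved in Section 4. In Section 5 we use the same estimate to treat factors that increase to 2. None of the proofs relies on a result from the cited literature.

## 2 Definitions and Properties

We use the Euclidean norm and its induced matrix norm, and write $\mathcal S$ for the unit sphere. An open set $\mathcal R$ is a *starlike domain* about $x^*$ if $x^*+\lambda(x-x^*)\in\mathcal R$ whenever $x\in\mathcal R$ and $0<\lambda<1$. A direction $t\in\mathcal S$ is *excluded* if the ray $\{x^*+\rho t:\rho>0\}$ misses $\mathcal R$.

Outside the statements of the theorems, we translate the variables so that $x^*=0$. We set

$$
A:=F'(x^*),\qquad N:=\ker A,
$$

and let $P$ be the orthogonal projector onto $\ker A^T=(\operatorname{range}A)^\perp$. Thus $PA=0$. The solution is *singular* if $N\ne\{0\}$, as we assume throughout.

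### 2.1 Smoothness

The Jacobian $F'$ is *strongly semismooth* at $0$ if it is Lipschitz continuous and directionally differentiable near $0$, and

$$
(F')'(x;x)=H(x)+O(\|x\|^2),\qquad\text{where } H(d):=(F')'(0;d).
$$

Here $(F')'(x;d)$ is the one-sided derivative of $F'$ at $x$ along $d$. The map $H$ is positively homogeneous. It is also Lipschitz continuous, being a limit of difference quotients of a Lipschitz map.

We need the standard expansions (compare [2, Section 7.4])

$$
F'(x)=A+H(x)+O(\|x\|^2),\qquad F(x)=Ax+\tfrac12H(x)x+O(\|x\|^3). \tag{2}
$$

To verify them, fix a small $x$. The Lipschitz function $s\mapsto F'(sx)$ has right derivative $s^{-1}(F')'(sx;sx)=H(x)+O(\|x\|^2)$, uniformly for $0<s<1$. Integration gives the first formula. The second then follows from $F(x)=\int_0^1F'(sx)x\,ds$.

### 2.2 2-regular Directions

The mapping $F$ is *2-regular* at $x^*$ along $d$ if the restriction $PH(d)|_N:N\to\ker A^T$ is nonsingular. Define

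$$
M(d):=A+PH(d),\qquad \Omega:=\{d\in\mathbb R^n: M(d)\text{ is nonsingular}\}.
$$

The two terms of $M(d)$ have orthogonal ranges, so $\ker M(d)=N\cap\ker PH(d)$. Hence $\Omega$ is exactly the set of vectors along which $F$ is 2-regular. It is open, is invariant under positive scaling, and does not contain $0$.

On $\Omega$ we define the continuous maps

$$
Q(d):=M(d)^{-1}A,\qquad g(d):=d-Q(d)d.
$$

Clearly $Q(d)$ vanishes on $N$. Moreover, $M(d)g(d)=PH(d)d$, and the two orthogonal components of this equation give

$$
g(d)\in N,\qquad PH(d)g(d)=PH(d)d. \tag{3}
$$

Thus $g(d)=(PH(d)|_N)^{-1}PH(d)d$. This is the positively homogeneous map denoted by $g$ in [10, (32) and (128)].

The admissible starting directions form the set

$$
\mathcal D:=\{t\in\mathcal S\cap\Omega:\ g(t)\in\Omega\},
$$

which is open relative to $\mathcal S$. A unit vector $t$ lies outside $\mathcal D$ exactly when $t\notin\Omega$, or $g(t)=0$, or $g(t)/\|g(t)\|\notin\Omega$. These are the excluded directions of [10, (35)]. Since $g$ is the identity on $N\cap\Omega$, we have $\mathcal S\cap N\cap\Omega\subseteq\mathcal D$.

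## 3 Prior Work

*Convergence to Singular Solutions.* Reddien [11] and Decker and Kelley [1] established linear convergence of Newton's method from regions near $N$. Griewank [4] obtained a much larger starlike domain by observing that the first step takes $x$ approximately to $\frac12g(x)$. Oberlin and Wright [10] carried his proof over to strongly semismooth Jacobians. Izmailov, Kurennoy, and Solodov [5] treated a class of perturbed Newton methods, and Fischer, Izmailov, and Jelitte [3] studied such methods under strong semismoothness. Those two papers cover stabilized methods that we do not consider.

*Overrelaxation.* Kelley and Suresh [7] obtained superlinear convergence by overrelaxing alternate steps with factors tending to 2. They required third derivatives and a starting direction near $N$. For sufficiently smooth $F$ with $\dim N=1$, Mannel [9] showed that a preliminary Newton-like step extends schemes of this kind to large starlike domains.

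The work closest to ours is [10, Sections 4–5 and Appendices A–B], which contains the only earlier proof we know of the overrelaxation theorem under the present assumptions. That proof inverts $F'$ through a Schur complement. It then controls by induction the norm of each iterate, its angle with $N$, and its angle with a fixed axis. The induction is carried out once for Newton's method and again for the accelerated method.

*Sources of the Present Argument.* The map $g$, the role of the first step, and the idea of summing geometrically decreasing changes of direction come from Griewank [4]. The use of a plain Newton step to return the error to the vicinity of $N$ comes from [7, 10]. The operator $M(d)$ and the separate scaling of the equations $PF=0$ are standard in the theory of 2-regularity; see, for example, [6]. Dividing an orbit by the powers of its expected multiplier is the classical device of Koenigs [8].

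Our contribution is to run the whole analysis on the rescaled orbit. This removes the block inversion, the angle estimates, and the inductive upper and lower bounds on ratios of norms.

## 4 Convergence of the Newton and Accelerated Iterations

We work under the hypothesis of [10, Assumption 1].

**Assumption 1** *The point $x^*$ is a singular solution of $F(x)=0$, the Jacobian $F'$ is strongly semismooth at $x^*$, and $F$ is 2-regular at $x^*$ along some $d\in N$.*

By Section 2.2, this assumption makes $\mathcal D$ nonempty.

**Theorem 1** *Under Assumption 1, there is a nonempty starlike domain $\mathcal R$ about $x^*$, whose set of excluded directions is $\mathcal S\setminus\mathcal D$, with the following property. For $\alpha\in[1,2)$, let*

$$
\mathcal R_\alpha:=x^*+\frac{2-\alpha}{\alpha}\,(\mathcal R-x^*),
$$

*which is a starlike subdomain of $\mathcal R$ with the same excluded directions. If $x_0\in\mathcal R_\alpha$ and $\alpha_k=\alpha$ for all odd $k$, then the iterates (1) are well defined and converge linearly to $x^*$, with*

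$$
\lim_{j\to\infty}\frac{\|x_{2j+1}-x^*\|}{\|x_{2j}-x^*\|}=\frac12,\qquad
\lim_{j\to\infty}\frac{\|x_{2j+2}-x^*\|}{\|x_{2j}-x^*\|}=\frac12\Big(1-\frac\alpha2\Big). \tag{4}
$$

*The errors $x_k-x^*$, $k\ge1$, lie in a circular cone of 2-regular directions, with axis along $g(x_0-x^*)$ and half-angle at most $\pi/6$.*

For $\alpha=1$ we have $\mathcal R_1=\mathcal R$, and the result gives [10, Theorem 1]. For general $\alpha$ it gives [10, Theorem 2]. The proof occupies the next three subsections.

### 4.1 The Newton Step

**Lemma 1** *For each compact $K\subset\Omega$ there are constants $\bar\tau>0$ and $C\ge1$ such that, for $u\in K$ and $0<\tau\le\bar\tau$, the matrix $F'(\tau u)$ is nonsingular and*

$$
F'(\tau u)^{-1}F(\tau u)=\frac\tau2\big(u+Q(u)u+r\big),\qquad \|r\|\le C\tau,\qquad \|Q(u)\|\le C.
$$

*Proof* For $0<\tau\le1$, scale the equations by $L:=I-P+\tau^{-1}P$. We have $LA=A$, $\tau L=P+O(\tau)$, and $\|L\|\le\tau^{-1}$. Hence (2) gives, uniformly for $u\in K$,

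$$
\begin{aligned}
LF'(\tau u)&=A+PH(u)+O(\tau)=M(u)+O(\tau),\\
\tfrac2\tau LF(\tau u)&=2Au+PH(u)u+O(\tau)=M(u)u+Au+O(\tau).
\end{aligned}
$$

By compactness, $M(u)^{-1}$ and $Q(u)$ are bounded on $K$. For small $\tau$, the matrix in the first line therefore has an inverse of the form $M(u)^{-1}+O(\tau)$. Applying this inverse to the second line cancels $L$ and proves the formula. ∎

### 4.2 The Rescaled Iterates

Given $x_0\neq0$ and factors $\alpha_k$ as in (1), define

$$
\tau_0:=\|x_0\|,\qquad \tau_{k+1}:=\Big(1-\frac{\alpha_k}2\Big)\tau_k,\qquad
\omega_k:=\frac{\alpha_k}{2-\alpha_k},\qquad \sigma:=\sum_{k\text{ odd}}\omega_k\tau_k .
$$

These quantities depend only on $\|x_0\|$ and the factors. For all $k$ we have $\omega_k\ge1$ and $0<\tau_{k+1}\le\tau_k/2$. For even $k$ we have $\omega_k=1$ and $\tau_{k+1}=\tau_k/2$. The *rescaled iterates* are $u_k:=x_k/\tau_k$.

**Proposition 1** *Let $T\subseteq\mathcal D$ be nonempty and compact, and let $\delta:=\frac12\operatorname{dist}(g(T),\mathbb R^n\setminus\Omega)>0$. There is $\varepsilon(T)>0$, independent of the factors $\alpha_k$, with the following property. If $u_0\in T$ and $\sigma\le\varepsilon(T)$, then (1) is well defined,*

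$$
\|u_k-g(u_0)\|\le\delta\qquad\text{for all }k\ge1,
$$

*and $u_k$ converges to a nonzero vector.*

*Proof* The set $K:=T\cup\{u:\operatorname{dist}(u,g(T))\le\delta\}$ is a compact subset of $\Omega$. Take $\bar\tau$ and $C$ from Lemma 1, and put

$$
\varepsilon(T):=\min\{\bar\tau/2,\ \delta/(11C^3)\}.
$$

Then $\tau_k\le\tau_0=2\tau_1\le2\sigma\le\bar\tau$ for every $k$. Whenever $u_k\in K$, Lemma 1 shows that step $k$ is defined and takes the form

$$
u_{k+1}=u_k-\omega_k\big(Q(u_k)u_k+r_k\big),\qquad \|r_k\|\le C\tau_k. \tag{5}
$$

Since $Q(u_k)$ vanishes on $N$, it follows that

$$
\|u_{k+1}-u_k\|\le C\omega_k\big(\operatorname{dist}(u_k,N)+\tau_k\big). \tag{6}
$$

We show by induction that every $u_k$ lies in $K$. This holds for $k=0$. Suppose that $u_0,\dots,u_m\in K$, so that $u_{m+1}$ is defined. For odd $k\le m+1$, step $k-1$ is a plain Newton step, and (5) reads $u_k=g(u_{k-1})-r_{k-1}$. Since $g$ takes values in $N$,

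$$
\operatorname{dist}(u_k,N)\le\|u_k-g(u_{k-1})\|\le2C\tau_k. \tag{7}
$$

For odd $k$, as far as the indices do not exceed $m+1$, we deduce in turn that

$$
\begin{aligned}
\|u_{k+1}-u_k\|&\le3C^2\omega_k\tau_k &&\text{by (6) and (7)},\\
\operatorname{dist}(u_{k+1},N)&\le5C^2\omega_k\tau_k &&\text{by (7) and the triangle inequality},\\
\|u_{k+2}-u_{k+1}\|&\le6C^3\omega_k\tau_k &&\text{by (6), since }\omega_{k+1}=1.
\end{aligned}
$$

Adding the first and third bounds over odd $k$, and using (7) with $k=1$, we obtain

$$
\|u_1-g(u_0)\|+\sum_{k=1}^m\|u_{k+1}-u_k\|\le11C^3\sigma\le\delta. \tag{8}
$$

Hence $\|u_{m+1}-g(u_0)\|\le\delta$, so $u_{m+1}\in K$ and the induction is complete.

Because (8) holds for every $m$, the sequence $\{u_k\}$ is Cauchy. Its limit lies in $K\subset\Omega$ and is therefore nonzero. ∎

### 4.3 The Domain and the Convergence Rate

*Proof of Theorem 1* Let $U$ range over the nonempty, relatively open subsets of $\mathcal S$ whose closure $\overline U$ lies in $\mathcal D$, and define

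$$
\mathcal R:=\bigcup_U\ \{\rho t:\ t\in U,\ 0<\rho<\varepsilon(\overline U)\}.
$$

This set is open and starlike. The sets $U$ cover $\mathcal D$, so the excluded directions are exactly those in $\mathcal S\setminus\mathcal D$. Since $0<(2-\alpha)/\alpha\le1$, the set $\mathcal R_\alpha$ is a starlike subdomain of $\mathcal R$ with the same excluded directions. By construction, Proposition 1 applies with some $T=\overline U$ whenever

$$
x_0\in c\,\mathcal R\quad\text{and}\quad\sigma\le\|x_0\|/c\qquad\text{for some }c>0. \tag{9}
$$

Now let $x_0\in\mathcal R_\alpha$, and let $\alpha_k=\alpha$ for odd $k$. From $\tau_k\le2^{-k}\|x_0\|$ we get $\sigma\le\frac{\alpha}{2-\alpha}\|x_0\|$, so (9) holds with $c=(2-\alpha)/\alpha$. The iterates are therefore well defined, and $x_k=\tau_ku_k\to0$. Moreover,

$$
\frac{\|x_{k+1}\|}{\|x_k\|}=\Big(1-\frac{\alpha_k}2\Big)\frac{\|u_{k+1}\|}{\|u_k\|},
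$$

and the last quotient tends to 1 because $u_k$ has a nonzero limit. This proves linear convergence and (4).

Finally, each $x_k$ with $k\ge1$ is a positive multiple of a point in the closed ball of radius $\delta$ about $g(u_0)$. This ball lies in $\Omega$, and $\|g(u_0)\|\ge2\delta$ because $0\notin\Omega$. The positive multiples of the ball thus form a circular cone in $\Omega$, with axis along $g(x_0)$ and half-angle at most $\arcsin\frac12=\pi/6$. ∎

*Comparison of the Domains.* The theorems of [10] assert the existence of starlike domains, and their proofs construct particular ones. Our domains have the same excluded directions, but we do not claim that they contain those particular sets. As $\alpha\to2$, our rays shrink in proportion to $2-\alpha$, whereas those defined in [10, (42), (43), (51)] have length $O((2-\alpha)^2)$.

## 5 Superlinear Acceleration

Oberlin and Wright [10, Section 3] expected that factors increasing to 2, in the manner of Kelley and Suresh [7], would give superlinear convergence in their setting. Proposition 1 confirms this for a sequence of factors fixed in advance.

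**Theorem 2** *Suppose that Assumption 1 holds, let $\mathcal R$ be the domain constructed in Section 4.3, and fix $p\in(0,1)$. Define*

$$
\beta_0:=1,\qquad \beta_{j+1}:=\tfrac14\beta_j^{1+p},\qquad \alpha_{2j+1}:=2-\beta_j^{\,p}.
$$

*If $x_0\in x^*+(1-4^{p-1})(\mathcal R-x^*)$, then the iterates (1) are well defined and converge to $x^*$, and the quotient*

$$
\frac{\|x_{2j+2}-x^*\|}{\|x_{2j}-x^*\|^{1+p}}
$$

*has a finite positive limit.*

*Proof* By induction, $0<\beta_j\le4^{-j}$ and $\tau_{2j}=\beta_j\tau_0$. In particular, $\alpha_{2j+1}\in[1,2)$. Since $\omega_{2j+1}\le2\beta_j^{-p}$ and $\tau_{2j+1}=\frac12\beta_j\tau_0$, we have

$$
\sigma\le\tau_0\sum_{j\ge0}\beta_j^{1-p}\le\frac{\|x_0\|}{1-4^{p-1}}.
$$

Thus (9) holds with $c=1-4^{p-1}$. By Proposition 1, the iteration is well defined and $u_k\to v\ne0$. Hence $x_k\to0$, and

$$
\frac{\|x_{2j+2}\|}{\|x_{2j}\|^{1+p}}=\frac{\|u_{2j+2}\|}{4\tau_0^{\,p}\|u_{2j}\|^{1+p}}\ \longrightarrow\ \frac1{4(\tau_0\|v\|)^p}.\qquad∎
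$$
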